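# A LOW-STORAGE RANDOMIZED SLIDING AND DEFORMATION ALGORITHM FOR SEMIALGEBRAIC CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize a linear function over a convex body in $\mathbb R^n$ given by an exact membership oracle. The body lies between balls of radii $2^{-L}$ and $2^L$ about a known point, and its boundary lies in an unknown algebraic hypersurface of degree at most $\Delta$. For every fixed $\delta>0$, a randomized algorithm finds a $2^{-L}$-optimal point in time polynomial in $n$, $L$ and $\log\Delta$, using $O((nL)^{1+\delta}+\log\Delta)$ bits of working storage. Its random bits may be reread and its queries are write-only; neither is counted as storage. No smoothness is assumed, and the coefficients defining the body may be arbitrary real numbers. The algorithm slides a level hyperplane and deforms the remaining body into a round one. The deformation matrix is never stored. It is recomputed from the curvature of the boundary near points generated by a few stored vectors.

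**Key words:** linear programming, convex programming, membership oracle, limited memory, semialgebraic set.

## 1. Introduction.

We study the problem

$$\text{Maximize } \{c^Tx\colon\ x\in X\}, \tag{1.1}$$

where $c$ has integer entries of absolute value at most $2^L$, and $X\subset\mathbb R^n$ is compact and convex. With $\mathbb B$ the unit ball, we assume that

$$2^{-L}\mathbb B\subseteq X\subseteq 2^L\mathbb B,\quad\text{and a nonzero real polynomial of degree at most }\Delta\text{ vanishes on }\partial X. \tag{1.2}$$

We are given $n$, $L$, $c$ and $\lceil\log_2\Delta\rceil$, and may ask whether a rational point belongs to $X$. A polytope with $\Delta$ facets meets the degree condition, as does a strictly feasible linear matrix inequality of order $\Delta$. Every semialgebraic convex body meets it for some $\Delta$.

Sherali, Choi and Sen (1997) solve a linear program by sliding a polytope along an axis and deforming it after each move. Their deformation is a shear, recorded by one dual vector, and they name small storage as a main advantage. Their iteration bound for the basic method, however, is polynomial in the reciprocal of the tolerance $\varepsilon$. The ellipsoid method and its successors need only polynomially many steps in $n$ and $\log(1/\varepsilon)$, but keep about $n^2$ numbers (Grötschel *et al.*, 1988; Bertsimas and Vempala, 2004; Lee *et al.*, 2018).

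Woodworth and Srebro (2019) asked whether polynomially many queries are compatible with nearly linear storage. Polynomial lower bounds on the number of queries were proved by Marsden *et al.* (2022), Chen and Peng (2023), and Menart *et al.* (2026). For the feasibility problem with a separation oracle, where no interior point is known, much stronger lower bounds hold (Blanchard, 2024; Yu and Blanchard, 2026). The recursive method of Blanchard *et al.* (2023) divides the storage by $p$ at a cost exponential in $p$. We know of no published polynomial oracle method with storage $n^{2-\Omega(1)}L^{O(1)}$.

We prove that (1.1) can be solved to accuracy $2^{-L}$ in randomized polynomial time with

$$O\big((nL)^{1+\delta}+\log\Delta\big)$$

bits of working storage (Theorem 2). A single solution vector already occupies about $nL$ bits. The term $\log\Delta$ is additive, so the degree may be exponential in $n$ without changing the order of the bound.

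Our model is a Turing machine with a write-only query tape and a read-only tape of random bits, which it may reread. Only the work tape is counted. Marsden *et al.* (2022) likewise do not charge for the random string.

The idea is to let the oracle hold the deformation. Sums of $j$ vectors, one from each of $j$ lists of length $K$, give $K^j$ points for the price of $jK$ vectors. We translate these points by the solution of a random convex program of smaller dimension, which is solved recursively. The curvature of the body near the translated points then spans many directions in a well-conditioned way. A related observation appears in Blanchard (2024, Section 3.1): queries near a point where many affine pieces tie will reveal those pieces again.

Section 2 gives the sliding algorithm in terms of a generic deformation routine. Section 3 selects the points, and Section 4 reads the curvature near them. Section 5 assembles the overall algorithm and proves the main theorem. Section 6 gives consequences and limitations.

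## 2. Generic sliding algorithm.

Constants may depend on $\delta$. We assume that $L\geqslant\log_2 n$ and that $L$ exceeds a suitable constant. We write poly for $(nL)^{O(1)}$, and $\tilde O$ hides powers of $\log(nL)$. *With high probability* means with failure probability below any prescribed $1/\mathrm{poly}$. A number is *short* if it is a dyadic number with $O(L)$ binary digits.

For the recursion we need a wider class of problems. Let $C=\{(x,t)\colon t\geqslant0,\ x\in tX\}$. A *program of dimension $d$* asks for a feasible point maximizing a linear function $c^Tu$, to within a given $\varepsilon=2^{-O(L)}$, over

$$D_0=\{u\in\mathbb R^d\colon\ A_lu+b_l\in C,\ \ l=1,\dots,m\}. \tag{2.1}$$

Here $d,m\leqslant\mathrm{poly}$, $D_0\subseteq2^{O(L)}\mathbb B$, and $C$ contains a ball of radius $2^{-O(L)}$ about each $b_l$. Linear inequalities have this form, since $(0,t)\in C$ means $t\geqslant0$. So does (1.1).

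The data need not be stored, but must be *accessible*. This means that each entry is short and can be recomputed deterministically from the work tape, the random tape and the oracle. The recomputation must take polynomial time and $\tilde O((d+n)L)+O(\log\Delta)$ scratch bits.

**Lemma 1.** *An accessible symmetric $d\times d$ matrix $A$ can be tested for positive definiteness within these resources. If its eigenvalues are at least $2^{-O(L)}$, there is an accessible $S$ with $I/2\preceq S^TAS\preceq2I$.*

*Proof.* After scaling to integers, every minor has $O(dL)$ bits. Modulo a prime larger than $d$, a determinant follows from the traces of powers by Newton's identities. These traces need only matrix-vector products, and hence $O(d)$ residues. Chinese remaindering recovers the determinant. The leading minors decide definiteness.

Let $A_{(l)}$ be the leading $l\times l$ block. The vectors $A_{(l)}^{-1}e_l/(e_l^TA_{(l)}^{-1}e_l)^{1/2}$, padded with zeros, are orthonormal for $A$. Compute them by Cramer's rule and round them to obtain the columns of $S$. ∎

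Faster linear algebra in small storage is developed by Liu *et al.* (2025).

We also use the following result of Applegate and Kannan (1991); see also Frieze *et al.* (1994). Consider a log-concave density on a cube, where the dimension, the side length and the Lipschitz constant of the log-density are polynomially bounded. Then the lazy Metropolis walk on a sufficiently fine grid of inverse polynomial spacing mixes in polynomial time.

**Lemma 2.** *Let a convex body in $\mathbb R^d$ lie between $\mathbb B/\mathrm{poly}$ and $\mathrm{poly}\cdot\mathbb B$, and let its gauge $h$ be computable to any inverse polynomial accuracy. In polynomial time and $O(dL)$ further bits, we can produce a short rounding of a random point whose law is within any prescribed $1/\mathrm{poly}$ of uniform in total variation.*

*Proof.* Use the density proportional to $\exp(-\Lambda\max\{h-1,0\})$ on a cube containing the body. Its mass outside the body is at most $d/(\Lambda-d)$ times its mass inside. Take $\Lambda$ to be a large polynomial, run the walk, and choose a uniform point of the final grid cell. Only the current cell is stored. Errors in $h$ can be made negligible over the whole walk. ∎

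Put $\rho=5d$. A point $o$ is *central* in a body $D$ if some Euclidean norm $\|\cdot\|$, with unit ball $\mathbb B_o$, satisfies

$$\mathbb B_o\subseteq D-o\subseteq\rho\,\mathbb B_o. \tag{2.2}$$

We call this norm *adapted*, and write $|\cdot|$ for the standard norm. A *frame of quality $M$* is an accessible symmetric matrix $A$ with

$$\|x\|^2/M\leqslant x^TAx\leqslant M\|x\|^2\quad\text{for all }x.$$

For a fixed polynomial $M\geqslant8\rho$, we require the following subroutine.

**Deformation Routine (DR)**

*Input:* A body $D$ obtained by cutting $D_0$ with a cube or a half-space, a central point $o$, and a frame of quality $M^5$. The adapted norm is within a factor $2^{O(L)}$ of the standard norm.

*Output:* With high probability, a frame of quality $M$ whose entries can be computed without reference to the input frame.

**Sliding Algorithm (SA)**

*Initialization:* Choose $s=-O(L)$ such that $D=[-2^s,2^s]^d$ lies in $D_0$. Put $o=0$ and $A=4^{-s}I$.

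*Step 1 (Growth):* If the current cube contains the known bounding ball of $D_0$, go to Step 2. Otherwise, double the cube, let $D$ be its intersection with $D_0$, and go to Step 3.

*Step 2 (Sliding):* With $S$ from Lemma 1, let $\sigma=|S^Tc|$. If $2\rho\sqrt{2M}\,\sigma\leqslant\varepsilon$, stop with $o$. Otherwise, choose a short $z$ with

$$\frac{\sigma}{4\sqrt{2M}}\leqslant c^To-z\leqslant\frac{\sigma}{2\sqrt{2M}},$$

and put $D=\{u\in D_0\colon c^Tu\geqslant z\}$.

*Step 3 (Centering and deformation):* Sample $D$ by Lemma 2, using the current center and frame as coordinates. Replace $o$ by the rounded mean of polynomially many samples. Call DR, discard the old frame, and return to Step 1.

**Theorem 1 (Convergence of the sliding scheme).** *Given a polynomial time DR, Algorithm SA solves the program with high probability in $O(dL)$ iterations. Besides the storage of DR and of two frames, it uses $\tilde O((d+n)L)+O(\log\Delta)$ bits.*

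*Proof.* There are $O(L)$ growth steps. At a sliding step, $\sigma$ is within a factor $\sqrt{2M}$ of the dual adapted norm $\|c\|_*$. The range of $c^Tu$ over $D$ has length at most $2\rho\|c\|_*$, and $D$ contains an optimum. The stopping rule is therefore valid.

If the algorithm continues, then

$$\|c\|_*/(8M)\leqslant c^To-z\leqslant\|c\|_*/2.$$

The previous minimum of $c^Tu$ was at most $c^To-\|c\|_*$. Hence the range shrinks by a factor $1-1/(4\rho)$, and there are $O(dL)$ sliding steps.

Each new range has length at least $2^{-O(L)}$. Thus $D$ contains a copy of $D_0$ shrunk toward an optimum by a factor $2^{-O(L)}$. All adapted norms are consequently within $2^{O(L)}$ of the standard norm, and one precision serves all iterations.

After either kind of step, the new body lies between $o+\mathbb B_o/(8M)$ and $o+3\rho\mathbb B_o$, so Lemma 2 applies. A body with centroid $0$ and identity covariance lies between $\mathbb B$ and $(d+1)\mathbb B$ (Kannan *et al.*, 1995, Theorem 4.1). In these coordinates, Chebyshev's inequality puts the sample mean within $1/2$ of the centroid with high probability. The new point is then central. The old and new adapted norms differ by a factor at most $8M\rho$, so the old frame has quality $M^5$ for the new body. ∎

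REMARK 1. We abort any run that exceeds its resources, and replace an infeasible answer by $0$. Repeating the algorithm and keeping the best answer then reduces the failure probability as far as needed.

REMARK 2. One DR simply stores an empirical covariance matrix of $D$ and inverts it by Lemma 1, as in the rounding step of Bertsimas and Vempala (2004). Hence every program can be solved in polynomial time with

$$\tilde O(d^\gamma L+nL)+O(\log\Delta)\ \text{ bits} \tag{2.3}$$

for $\gamma=2$. In Sections 3–5, we assume a solver satisfying (2.3) for some $\gamma$, and lower this exponent.

## 3. Selection of the probe points.

Fix an input to DR, and translate $o$ to the origin. Write $D$ in the form (2.1), including its extra linear constraints. Since $D$ contains a ball of radius $2^{-O(L)}$ about $o$, the new vectors $b_l$ are again at distance $2^{-O(L)}$ or more from $\partial C$.

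The analysis uses adapted coordinates, in which $\mathbb B\subseteq D\subseteq\rho\mathbb B$. The algorithm does not need to know them. Let $h$ be the gauge of $D$, and let $Q$ be its polar body.

For $p=(p_1,\dots,p_m)\in\mathbb R^{m(n+1)}$, define

$$\varphi(p)=\min\{s\colon\ p_l+sb_l\in C\text{ for all }l\},\qquad \mathcal Ax=(A_1x,\dots,A_mx).$$

The function $\varphi$ is convex and $2^{O(L)}$-Lipschitz, and $\varphi(\mathcal Ax)=h(x)$. It is evaluated by bisection. Choose a cube $\mathcal C=[-r,r]^{m(n+1)}$, with $r=2^{-O(L)}$ small enough that

$$|\varphi(\mathcal Ax+\zeta)-h(x)|\leqslant1\quad\text{for all }x\text{ and all }\zeta\in\mathcal C, \tag{3.1}$$

with room to spare. In the analysis, we replace $\varphi$ by a convex $C^\infty$ mollification whose error is below the working precision. Put

$$H(p)=\mathcal A^T\nabla^2\varphi(p)\mathcal A.$$

Call the $d$ columns $\nu$ of $H(p)^{1/2}$ the *curvature vectors* at $p$. They satisfy $\sum\nu\nu^T=H(p)$.

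Fix an integer $j\geqslant2$, and put

$$K=\lceil(2000d)^{1/(j+1)}\rceil,\qquad N=K^j.$$

Let $E$ be a subspace of dimension $k\leqslant N/1000$, with orthogonal projection $\pi$. Draw independent uniform points $w_{q,s}\in D$ for $q\leqslant j$ and $s\leqslant K$, and collect them in $W$. For each *index* $i\in\{1,\dots,K\}^j$, put

$$\xi_i=w_{1,i_1}+\dots+w_{j,i_j}.$$

Each index owns two *terms*. Each term $t$ has an independent uniform $\zeta_t\in\mathcal C$, whose digits are on the random tape. For $y\in E$, define

$$p_t=\mathcal A(y+\xi_i)+\zeta_t,\qquad F(y,W)=\sum_t\varphi(p_t),$$

where $i$ owns $t$. Finally, draw $g$ uniformly from $2N\pi Q$, and let $y$ solve

$$\text{Minimize }\{F(y,W)-\langle g,y\rangle\colon\ y\in E\}. \tag{3.2}$$

By (3.1), the range of $\nabla_yF$ lies between $2N\pi Q$ and its interior. The minimizer is almost surely unique. Given $W$ and $\zeta$, its density is $\det\nabla_y^2F/\operatorname{vol}(2N\pi Q)$.

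For a set $\mathcal S$ of $k$ labeled curvature vectors at the points $p_t$, let $\det\mathcal S$ be the determinant of their projections on $E$. By the Cauchy–Binet formula, $\det\nabla_y^2F=\sum_{\mathcal S}(\det\mathcal S)^2$. For the analysis only, draw $\mathcal S$ with probability proportional to its summand. Relative to $dy$ and the uniform laws of $W$ and $\zeta$, the joint density is then

$$(\det\mathcal S)^2/\operatorname{vol}(2N\pi Q). \tag{3.3}$$

Call an index $i$ *simple* if its two terms together supply exactly one member $\nu_i$ of $\mathcal S$. For such an index, let $v_i\in E$ be a unit vector orthogonal to the other members. Let $H_i$ be the mean of $H$ over $\mathcal A(y+\xi_i)+\mathcal C$, and put

$$\alpha_i=v_i^TH_iv_i,\qquad\beta_i=\operatorname{tr}H_i.$$

Condition on $y$, $W$, the other members of $\mathcal S$, the perturbations belonging to other indices, and the term $t$ that supplies $\nu_i$. By (3.3),

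$$(\zeta_t,\nu_i)\text{ has density }\langle\nu_i,v_i\rangle^2/\alpha_i, \tag{3.4}$$

while the perturbation of the other term of $i$ is uniform and independent of this pair.

**Lemma 3.** *There are polynomials $R$ and $M_1$, independent of the input frame, such that the following holds with probability at least $0.9$. We have $\|y\|\leqslant R$, at least $47k/48$ indices are simple, and every simple index satisfies*

$$\|\nu_i\|\leqslant M_1|\langle\nu_i,v_i\rangle|,\qquad\alpha_i\geqslant1/M_1,\qquad\beta_i\leqslant M_1\alpha_i. \tag{3.5}$$

*Proof.* For positive weights $a_t$, the gradient of $\sum_ta_t\varphi(p_t)$ has range $(\sum_ta_t)\pi Q$, up to its boundary. Hence

$$\int_E\det\Big(\sum_ta_tH(p_t)|_E\Big)dy=\Big(\sum_ta_t\Big)^k\operatorname{vol}(\pi Q).$$

Comparing coefficients shows that the numbers of vectors supplied by the terms follow the uniform multinomial law with $k$ trials. (This is the smooth form of the volume count for mixed subdivisions; compare Huber and Sturmfels, 1995.) The expected number of vectors that share their index with another is at most $k^2/N$. The claim about simple indices therefore fails with probability at most $0.048$.

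Next, $F(0,W)\leqslant2N(j+1)$ and $F(y,W)\geqslant2N(h(y)-j\rho-1)$. Therefore

$$g\in\Big(1-\frac1{200k}\Big)2N\pi Q\quad\text{implies}\quad\|y\|\leqslant R\equiv200k\rho(j\rho+j+2). \tag{3.6}$$

This event has probability at least $0.99$.

We now use Minty's parametrization of a monotone graph (see Alberti and Ambrosio, 1999). For $\tau>0$, monotonicity of $\nabla F$ makes the map

$$(y,W)\mapsto(\nabla_yF+\tau y,\ W+\tau\nabla_WF)$$

injective. The convex set $\Omega=2N\pi Q\times D^{jK}$ contains the ball of radius $1/\rho$ about $0$. Put

$$\tau=\frac1{\rho(R+2Nj)\dim\Omega}.$$

The image of $\{\|y\|\leqslant R,\ W\in D^{jK}\}$ then lies in $(1+1/\dim\Omega)\Omega$. Writing $\mathcal J$ for the Jacobian determinant, we obtain

$$\mathbf E\big[\mathcal J/\det\nabla_y^2F;\ \|y\|\leqslant R\big]\leqslant3. \tag{3.7}$$

Here

$$\mathcal J=\tau^{jKd}\det\big(\nabla^2F+\operatorname{diag}(\tau I,\tau^{-1}I)\big).$$

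The joint Hessian $\nabla^2F$ is the sum of the outer products of the vectors $(\pi\nu,(1_{i_q=s}\,\nu)_{q,s})$, where $\nu$ is a curvature vector belonging to index $i$.

For nonsingular $\mathcal S$, define linear maps $T_{q,s}\colon\mathbb R^d\to E$ by

$$T_{q,s}^T\nu=1_{i_q=s}\,\nu\quad\text{for each }\nu\in\mathcal S\text{ with index }i. \tag{3.8}$$

Expand $\mathcal J$ by Cauchy–Binet, treating the diagonal matrix as a sum of outer products of scaled coordinate vectors. All summands are nonnegative. We retain three disjoint groups.

(a) Take $k-1$ curvature vectors, one $y$-coordinate vector, and all $W$-coordinate vectors. These contribute $\tau\sum_{\mathcal S'}\operatorname{vol}(\mathcal S')^2$, where $\operatorname{vol}(\mathcal S')$ is the volume spanned by the $k-1$ projected vectors.

(b) Take $k$ curvature vectors, one $y$-coordinate vector, and all but one $W$-coordinate vector. These contribute at least

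$$\tau^2\sum_{\mathcal S}(\det\mathcal S)^2\sum_{q,s}\|T_{q,s}\|_F^2.$$

(c) Take $k+1$ curvature vectors and all but one $W$-coordinate vector. These contribute at least

$$\frac{\tau}{k+1}\sum_{\mathcal S}(\det\mathcal S)^2\sum_{\nu}\sum_{q,s}\|1_{i_q=s}\,\nu-T_{q,s}^T\nu\|^2,$$

where $\nu$ runs over all curvature vectors and $i$ is its index.

In (b) and (c), the formulas follow by eliminating the remaining $W$-column with (3.8).

Insert these bounds in (3.7). In (a), use (3.4). In (c), keep only the unused term of each simple index, and average over its uniform perturbation. Restricted to $\|y\|\leqslant R$, the three quantities

$$\sum_{i\text{ simple}}\frac1{\alpha_i},\qquad\sum_{q,s}\|T_{q,s}\|_F^2,\qquad\sum_{i\text{ simple}}\sum_q\|H_i^{1/2}(I-T_{q,i_q})\|_F^2$$

have expectations at most $6N/\tau$, $3/\tau^2$ and $3(k+1)/\tau$, respectively. Outside an event of probability $0.03$, all three are polynomially bounded.

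For a simple index, (3.8) gives

$$P_i\equiv T_{1,i_1}\cdots T_{j,i_j}=\frac{v_i\nu_i^T}{\langle\nu_i,v_i\rangle}.$$

Since $j$ is constant, $\|P_i\|\leqslant\mathrm{poly}$. This proves the first inequality of (3.5), and the second is already established. Finally,

$$I-P_i=\sum_q(I-T_{q,i_q})T_{q+1,i_{q+1}}\cdots T_{j,i_j},$$

so $\|H_i^{1/2}(I-P_i)\|_F\leqslant\mathrm{poly}$. Hence $\beta_i\leqslant2\alpha_i\|P_i\|^2+\mathrm{poly}\leqslant\mathrm{poly}\cdot\alpha_i$. ∎

**Lemma 4.** *Let $E$ be the range of an accessible $d\times k$ matrix $G$ with $1/\mathrm{poly}\leqslant\|Gu\|/|u|\leqslant\mathrm{poly}$. Using programs of dimension at most $k+2N$, we can compute short $\tilde y$ and $\tilde W$ in polynomial time. They can be coupled with the experiment above so that, with probability at least $0.95$, they are within any prescribed $2^{-O(L)}$ of $y$ and $W$.*

*Proof.* Lemma 2 samples $W$ with the input frame. It also samples $G^Tg$ from $2NG^TQ$. Indeed, the gauge of $G^TQ$ at $g'$ is $\max\{g'^Tu\colon Gu\in D\}$, which is a program of dimension $k$.

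Round $W$, $G^Tg$ and $\zeta$ to short numbers. Write (3.2) as the problem of minimizing $\sum_ts_t-\langle g,Gu\rangle$ subject to

$$A_l(Gu+\xi_i)+\zeta_{t,l}+s_tb_l\in C\quad\text{for all }t\text{ and }l.$$

Add bounds $2^{O(L)}$ on the variables, and move the origin to $u=0$, $s_t=j+3$. This is a program of dimension $k+2N$. When $\|y\|\leqslant R$, its solution yields an $\varepsilon'$-minimizer $\tilde y$ of (3.2), for any prescribed $\varepsilon'=2^{-O(L)}$.

Let $F^*$ be the conjugate of $F$ in $y$. Then $y$ is a subgradient and $\tilde y$ an $\varepsilon'$-subgradient of $F^*$ at $g$. For a unit $e\in E$ and $s>0$,

$$s|\langle\tilde y-y,e\rangle|\leqslant F^*(g+se)+F^*(g-se)-2F^*(g)+\varepsilon'.$$

Restrict $g$ to $(1-1/(100k))2N\pi Q$, which has probability at least $0.99$. By (3.6), $F^*$ is $R$-Lipschitz on a $1/\mathrm{poly}$ neighborhood of this set. For smaller $s$, integration along lines parallel to $e$ bounds the expected second difference by $\mathrm{poly}\cdot s^2$. Take $s=\sqrt{\varepsilon'}$, and apply Markov's inequality over an orthonormal basis of $E$. ∎

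## 4. Reading the curvature.

We know the points $p_t$ to only $O(L)$ digits, whereas the boundary may have much finer features. We therefore search afresh near each point, along a line. The position on that line is a single number, which is why $\log\Delta$ enters the storage additively.

Draw another uniform point of $D$, and round it to a short vector $w$. Choose powers of two $\ell$, $r'$ and $\theta$, in that order. Each has the form $2^{-O(L)}$ and is sufficiently small relative to $r$ and the preceding choices. Lemma 5 will fix a threshold $\kappa_0=2^{O(L)}$ and a power of two $\eta=2^{-O(L+\log\Delta)}$. Put

$$J(p)=\frac1{2\eta}\int_{-\eta}^{\eta}H(p+s\mathcal Aw)\,ds,\qquad a(p)=J(p)w,\qquad\kappa(p)=w^TJ(p)w.$$

The vector $2\eta\,a(p)$ is the difference of $\mathcal A^T\nabla\varphi$ between the points $p\pm\eta\mathcal Aw$.

Gradients are computed by difference quotients, as in Lee *et al.* (2018). By convexity, the error of a quotient with step $\eta'$ is at most the second difference divided by $\eta'$. Its mean over a cube of radius $r$ or $r'$ is at most $2^{O(L)}\eta'$. Both the error and the relative measure of the exceptional set can therefore be made smaller than any prescribed $2^{-O(L+\log\Delta)}$.

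Define the *reading* $Y(p)$ from the computed values as follows. If $\kappa(p)\geqslant\kappa_0$, put $Y=aa^T/\kappa$. Otherwise, let $Y$ be the symmetric matrix determined by

$$e^TYe=\frac{\varphi(p+\eta\mathcal Ae)+\varphi(p-\eta\mathcal Ae)-2\varphi(p)}{\eta^2}, \tag{4.1}$$

where $e$ runs over the standard basis vectors and the sums of two distinct ones. Call $p$ *legible* if $\kappa(p)>0$ and $\|Y(p)-J(p)\|\leqslant\theta\kappa(p)$.

**Lemma 5.** *The parameters can be chosen so that, on every cube $\mathcal A(y+\xi_i)+\mathcal C$ with $\|y\|\leqslant R$, the mean of $\kappa\cdot1_{\mathrm{illegible}}$ is at most $5\theta$.*

*Proof.* We use the following averaging principle. The mean of a nonnegative function over the cube is at most twice the essential supremum of its means over the parallelograms

$$p+[-\ell,\ell]\mathcal Ae+[-\ell,\ell]\mathcal Aw.$$

The same holds for segments. This follows from Fubini's theorem, since enlarging the cube by these displacements at most doubles its volume.

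Since $\kappa\leqslant2^{O(L)}/\eta$ everywhere, the points with inaccurate gradients can be made to contribute at most $\theta$. Points with $\kappa\leqslant\theta$ also contribute at most $\theta$.

*Large curvature.* The matrix $J$ is the Hessian, in the directions $\mathcal Ax$, of a convex Lipschitz average of translates of $\varphi$. For a unit vector $e$, the expression $\kappa\,e^TJe-(e^TJw)^2$ is therefore the Jacobian of a two-dimensional gradient map. Its integral over a parallelogram is at most the area of the gradient range, which is $2^{O(L)}$. Summing over an orthonormal basis gives

$$\operatorname{mean}\big[\kappa\operatorname{tr}(J-aa^T/\kappa)\big]\leqslant2^{O(L)}.$$

The matrix $J-aa^T/\kappa$ is positive semidefinite. The points where $\kappa\geqslant\kappa_0/2$ and its trace exceeds $\theta\kappa/2$ thus contribute at most $2^{O(L)}/(\theta\kappa_0)$. Choose $\kappa_0$ to make this at most $\theta$.

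*Moderate curvature.* The remaining points have $\theta<\kappa\leqslant2\kappa_0$. It suffices to show that (4.1) gives $\|Y-J\|\leqslant\theta^2$ outside a set of relative measure $\theta/\kappa_0$.

Consider first the unmollified $\varphi$. Homogenize the polynomial in (1.2), evaluate it at $p_l+sb_l$, and multiply over $l$. The result is a nonzero polynomial $f(p,s)$, of degree at most $m\Delta$, with $f(p,\varphi(p))=0$. By continuity, we may delete repeated factors and factors not involving $s$.

The resultant of $f$ and $\partial_sf$ is then a nonzero polynomial in $p$ of degree $O(m^2\Delta^2)$. Off its zero set, $\varphi$ is analytic. Each third directional derivative there has the form $f_3/(\partial_sf)^5$, evaluated at $s=\varphi(p)$, with $\deg f_3=O(m\Delta)$.

Fix $e$ as in (4.1), and put $\psi=e^THe$. Almost every line in direction $\mathcal Ae$ or $\mathcal Aw$ meets the zero set of the resultant in $O(m^2\Delta^2)$ points. Between these points, $\psi$ is constant or its derivative has isolated zeros. By Bézout's theorem, there are $O(m^2\Delta^2)$ such zeros. The line thus splits into $O(m^2\Delta^2)$ intervals on which $\psi$ is continuous and monotone.

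The mean of $\psi$ is at most $2^{O(L)}$. Hence $\psi(p)\leqslant\kappa_1=2^{O(L)}$ outside a sufficiently small set. Fix a small $\theta_1=2^{-O(L)}$. On each line, mark the ends of the intervals, and the points where $\psi$ crosses a multiple of $\theta_1$ below $\kappa_1+1$. There are at most $2^{O(L)}\Delta^2$ marks. By the averaging principle, only a fraction $2^{O(L)}\Delta^2\eta$ of the cube lies within parameter distance $\eta$ of a mark.

At every other point, $e^TYe$ and $e^TJe$ are averages of values within $\theta_1$ of $\psi(p)$, up to evaluation error. Choosing $\theta_1$ and then $\eta$ proves the required estimate. Mollified second derivatives converge uniformly on compact subsets of the analytic region. The estimate therefore persists for a sufficiently fine mollification, uniformly over our bounded family of cubes. ∎

Divide $[-\ell,\ell]$ into cells of length $2\eta$. Let $\chi$ denote a random vector $\zeta'+s\mathcal Aw$, where $\zeta'$ is uniform in the cube of radius $r'$ and $s$ is a uniformly chosen cell midpoint. Its law is symmetric.

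**Curvature Sampling Routine (CSR)**

*Input:* A matrix $G$ as in Lemma 4.

*Step 1 (Record):* Compute $\tilde y$ and $\tilde W$. Draw $w$ and $O(\log(nL))$ further rounded *test points* from $D$. Store these vectors, the center $o$, the cut defining $D$, and the random tape addresses used for the $\zeta_t$ and for Steps 2 and 3.

The remaining steps define a matrix $B$. They are repeated, with the same random bits, whenever an entry is needed.

*Step 2 (Centers):* For each term, put $\bar p_t=\mathcal A(\tilde y+\tilde\xi_i)+\zeta_t+\chi_t$, where the $\chi_t$ are independent copies of $\chi$.

*Step 3 (Line search):* For each term, perform polynomially many independent trials. In a trial, draw $\zeta'$ and consider the line $p(s)=\bar p_t+\zeta'+s\mathcal Aw$. Choose a uniform level in the range of the increasing function

$$s+\frac{d}{ds}\varphi(p(s)),\qquad|s|\leqslant\ell.$$

Find by bisection the cell where that level is reached, and take the reading $Y$ at its midpoint.

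*Step 4 (Normalization):* In standard coordinates, scale $Y$ so that its largest absolute entry lies in $[1,2)$. Round the entries to multiples of $\theta$, and add $\sqrt\theta\,I$. If the reading was zero, or the result is not positive definite, replace it by zero. Otherwise, divide it by the largest value of its quadratic form at a test point, rounded up to a power of two. Average over the trials and sum over the terms to obtain $B$.

We take $\sqrt\theta$ and the number of trials to be powers of two, so that the entries are short.

**Lemma 6.** *The record occupies $\tilde O(KdL)$ bits. There is a polynomial $M_0$, independent of $G$ and of the input frame, with the following properties.*

*(a) With high probability, $B$ is accessible from the record, $B\succeq0$, and $\operatorname{tr}B\leqslant M_0$.*

*(b) With probability at least $1/2$, we have $x^TBx\geqslant\|x\|^2/M_0$ on a subspace of $E$ of dimension at least $47k/48$.*

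*Proof.* (a) Each test for membership in $C$ combines $O(1)$ short vectors, $O(1)$ vectors on the random tape, and $O(1)$ scalars of $O(L+\log\Delta)$ bits. The short vectors are computed first. The query is then written one coordinate at a time. Neither $G$ nor any frame is used in Steps 2–4.

For a unit vector $e$ and a uniform $x\in D$, the density of $\langle e,x\rangle$ is at most $d/2$. Indeed, $D$ has width at least $2$ and contains the two cones over any section. Thus

$$\Pr\{|\langle e,x\rangle|\leqslant s\}\leqslant ds. \tag{4.2}$$

Apply this with $s=1/(4d)$ to a top eigenvector of each matrix in Step 4. With high probability, every divisor lies between $1/(32d^3)$ and $8\rho^2$ times the trace of its matrix. This proves (a).

(b) Consider a simple index and the term $t$ supplying its vector. We drop the subscript $i$. Let $p'=p_t+s\mathcal Aw$, with $s$ uniform in $[-\eta,\eta]$.

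Make $\eta$ and the errors in Lemma 4 much smaller than $r'$. Because $\chi_t$ includes a uniform cube of radius $r'$, we may then replace $\bar p_t$ by $\bar p=p'+\chi_t$, at negligible cost in total variation. Also, $\zeta_t$ is unconditionally uniform. We may therefore restrict to the event that $p_t$ is far enough inside its cube for all displacements below to stay in that cube.

Define

$$\Gamma(\bar p)=\mathbf E_\chi\Big[\Big(1_{\mathrm{legible}}\frac{\kappa J}{\operatorname{tr}J}\Big)(\bar p+\chi)\Big],\qquad\bar\alpha(\bar p)=\mathbf E_\chi\big[v^TJ(\bar p+\chi)v\big],$$

$$\bar\kappa(\bar p)=\frac{\varphi(\bar p+2\ell\mathcal Aw)+\varphi(\bar p-2\ell\mathcal Aw)-2\varphi(\bar p)}{4\ell^2}.$$

The last quantity is a weighted average of $w^THw$ along a segment.

With exact slopes, Step 3 chooses a cell with probability proportional to $\kappa+1$ at its midpoint. By convexity and the smallness of $r'$, the mean of $\kappa+1$ over the cells is at most $2\bar\kappa(\bar p)+2$ on every line used. Except with probability $\theta$, the computed slopes at all cell ends have error below $\eta/10$. Such errors change the cell probabilities by less than a factor $2$.

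Let $\hat Y$ be the matrix produced by a trial, scaled to trace one, or zero if it was discarded. At a legible point, $\hat Y$ is within $2^{O(L)}\sqrt\theta$ of $J/\operatorname{tr}J$. Hence

$$\mathbf E[\hat Y\mid\bar p,w]\succeq\frac{\Gamma(\bar p)}{4(\bar\kappa(\bar p)+1)}-\theta^{1/3}I. \tag{4.3}$$

We next show that the right side accounts for $\nu$. Condition as in (3.4), and also on the independent vector $w$. Below, $J$, $\kappa$ and legibility refer to $p'$, while $\Gamma$, $\bar\alpha$ and $\bar\kappa$ refer to $\bar p$. We have

$$\mathbf E\frac{\operatorname{tr}J}{v^TJv}\leqslant\frac\beta\alpha,\qquad\mathbf E\frac{\langle\nu,w\rangle^2\,v^TJv}{\langle\nu,v\rangle^2\,\kappa}\leqslant1,\qquad\mathbf E\frac{1_{\mathrm{illegible}}\,\kappa}{v^TJv}\leqslant\frac{5\theta}\alpha, \tag{4.4}$$

$$\mathbf E\frac{\bar\kappa+1}{\bar\alpha}\leqslant\frac{4\rho^2\beta+1}\alpha,\qquad\mathbf E\Big[1_{\mathrm{legible}}\frac{\kappa\,\bar\alpha}{\operatorname{tr}J}\cdot\frac{\nu^T(\Gamma+\theta I)^{-1}\nu}{\langle\nu,v\rangle^2}\Big]\leqslant d. \tag{4.5}$$

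To verify these, multiply each integrand by the density (3.4). Sum over $\nu$ and average over $s$ with $p'$ fixed, which turns $\nu\nu^T$ into $J(p')$. In (4.4), the remaining integrands are $\operatorname{tr}J$, $v^TJv$ and $1_{\mathrm{illegible}}\kappa$, each divided by $\alpha$. In (4.5), average also over $\chi_t$ with $\bar p$ fixed. The remaining integrands are $\bar\kappa+1$ and $\bar\alpha\operatorname{tr}((\Gamma+\theta I)^{-1}\Gamma)\leqslant d\bar\alpha$, again divided by $\alpha$. Integration over the cube, with Lemma 5, gives the five bounds.

Apply Markov's inequality to each with factor $1000N$, and take a union bound over the terms. By (4.2), we also have $|\langle\nu_i,w\rangle|\geqslant\|\nu_i\|/\mathrm{poly}$ for all simple indices, with high probability.

On the event of Lemma 3, the first two bounds in (4.4) now give

$$\kappa\geqslant v^TJv/\mathrm{poly}\geqslant\operatorname{tr}J/\mathrm{poly}.$$

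The third shows that $p'$ is legible, since $\theta$ is small. Writing $\hat\nu=\nu/\|\nu\|$, we deduce from (4.5) that

$$\hat\nu\hat\nu^T\preceq\mathrm{poly}\cdot\frac{\Gamma+\theta I}{\bar\kappa+1}. \tag{4.6}$$

By Chebyshev's inequality, the average of $\hat Y$ over the trials is within any prescribed $1/\mathrm{poly}$ of its mean. Combining this with (4.3), (4.6) and the bounds on the divisors, we obtain

$$B\succeq\frac1{\mathrm{poly}}\sum_{i\text{ simple}}\hat\nu_i\hat\nu_i^T-\varepsilon''I,$$

where $\varepsilon''$ can be any inverse polynomial.

For $x$ in the span of the $v_i$, we have $x=\sum_iv_i\langle\nu_i,x\rangle/\langle\nu_i,v_i\rangle$. By (3.5),

$$\|x\|^2\leqslant kM_1^2\sum_i\langle\hat\nu_i,x\rangle^2.$$

This span has dimension at least $47k/48$. The excluded events have total probability below $1/2$, which proves (b). ∎

## 5. Overall algorithm and its convergence.

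The overall algorithm is SA with the following implementation of DR. For $d$ below a constant depending on $j$, we use Remark 2 instead. Put

$$\lambda_q=(64d^2M_0^2)^{-q},\qquad k_q=\lceil d/K^q\rceil.$$

Then $k_1\leqslant N/1000$ and $k_{j+1}=1$.

**Implicit Deformation Routine (IDR)**

*Initialization:* Scale the input frame to a matrix $A$ with $I/\mathrm{poly}\preceq A\preceq\lambda_{j+1}I/2$ in adapted coordinates. Its known quality determines a suitable factor. For $q=1,\dots,j+1$, perform a *phase* of $O(K\log(nL))$ rounds of Steps 1 and 2, with $k=k_q$.

*Step 1 (Choice of a subspace):* Obtain $S$ from Lemma 1. Form a $d\times k$ matrix $Z$ by placing one independent random sign in each row, in an independent uniform column. (This is the sparse embedding used by Clarkson and Woodruff, 2013.) If a column is zero, skip the round.

*Step 2 (Deformation):* Call CSR with $G=SZ$. Keep its record, and replace $A$ by $A+B$.

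*Termination:* Return the sum of the matrices $B$, represented by their records.

**Lemma 7.** *For a suitable polynomial $M$, IDR implements DR in polynomial time. Its records occupy $\tilde O(K^2dL)$ bits.*

*Proof.* We show that, with high probability, fewer than $k_q$ eigenvalues of $A$ are below $\lambda_q$ after phase $q$. Put $\mu=\lambda_{q-1}/d$, and consider

$$\Phi(A)=\log\det(I+\mu A^{-1}).$$

This potential is nonnegative and does not increase when $A$ increases. At the start of the phase, at most $Kk$ eigenvalues are below $\lambda_{q-1}$. Hence $\Phi=O(Kk\log(nL))$.

Suppose that at least $k$ eigenvalues are still below $\lambda_q$. Then there is an orthogonal projector $\Pi$ of rank $k$ such that

$$\|Su\|^2\geqslant u^T\Pi u/(2\lambda_q)\quad\text{for all }u.$$

For $V=Z^T\Pi Z$, expanding the signs gives

$$\mathbf E\operatorname{tr}V=k,\qquad\mathbf E\operatorname{tr}V^2=k+\frac1k\sum_{l\neq l'}(\Pi_{ll}\Pi_{l'l'}+\Pi_{ll'}^2)\leqslant3k.$$

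By the Paley–Zygmund inequality, a randomly chosen eigenvalue of $V$ is at least $1/2$ with probability at least $1/12$. Thus, with probability at least $1/24$, at least $k/24$ eigenvalues are this large. For large $d$, a zero column has probability below $1/100$.

Since $|Zu|^2\leqslant d|u|^2$, it follows that, with probability at least $1/32$,

$$x^TAx\leqslant8d\lambda_q\|x\|^2$$

on a subspace of $E$ of dimension at least $k/24$. Intersect it with the subspace of Lemma 6(b), and put $B'=\mu B/M_0$. With probability at least $1/64$, we have $x^TB'x\geqslant8x^TAx$ on a subspace of dimension at least $k/48$.

By Lemma 6(a), $B'\preceq B$ and $\operatorname{tr}B'\leqslant\mu$. Therefore

$$\begin{aligned}\Phi(A)-\Phi(A+B)&\geqslant\log\det(I+A^{-1}B')-\log\det(I+(A+\mu I)^{-1}B')\\&\geqslant2\lceil k/48\rceil-1\geqslant k/48.\end{aligned}$$

There can be only $O(K\log(nL))$ such decreases. Chernoff's bound for the conditional success probabilities proves the claim about phase $q$.

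After the last phase, $A\succeq\lambda_{j+1}I$. Removing the scaled input frame leaves $\sum B\succeq\lambda_{j+1}I/2$. For large $L$, there are at most $KnL$ rounds, so $\sum B\preceq KnLM_0I$. Neither bound depends on the quality of the input frame, and together they determine $M$.

There are $\tilde O(K)$ records of $\tilde O(KdL)$ bits each. No record refers to another record or to the input frame. ∎

**Theorem 2 (Overall result).** *Fix $\delta>0$. Let $X$ satisfy (1.2) and be given by an exact membership oracle. There is a randomized algorithm that returns $x\in X$ such that, with probability at least $2/3$,*

$$c^Tx\geqslant\max_{x'\in X}c^Tx'-2^{-L}.$$

*Its running time is polynomial in $n$, $L$ and $\log\Delta$, with exponent depending on $\delta$. It uses*

$$O\big((nL)^{1+\delta}+\log\Delta\big)$$

*bits of working storage, not counting a rereadable random tape and a write-only query tape.*

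*Proof.* Suppose that a polynomial time solver satisfies (2.3) with exponent $\gamma$. Use it in Lemma 4, and run SA with IDR. The auxiliary programs have dimension $O(d^{j/(j+1)})$ and are solved one at a time. The frames occupy $\tilde O(d^{1+2/(j+1)}L)$ bits. By Theorem 1 and Lemma 7, we obtain a polynomial time solver with exponent

$$\gamma'=\max\Big\{1+\frac2{j+1},\ \frac{j\gamma}{j+1}\Big\}.$$

Start with $\gamma=2$, as in Remark 2. After $O(j)$ applications, the exponent is $1+2/(j+1)$.

The recursion has constant depth. At each level, the number of digits of a short number grows by a constant factor, while the number of constraints and the cost of reading an entry grow polynomially. All levels use the same cone $C$, so $\Delta$ does not change. Only a constant number of subroutines are active at once.

Choose $j$ with $2/(j+1)<\delta/2$, and apply the solver to (1.1). The spare power absorbs the logarithmic factors and the assumption $L\geqslant\log_2n$. ∎

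## 6. Consequences and limitations.

Both corollaries use the storage model of Theorem 2, with $0<\varepsilon<1/2$ and success probability at least $2/3$.

COROLLARY 1. *Let $f$ be convex and $1$-Lipschitz on the unit ball of $\mathbb R^n$, with $f(0)=0$. Suppose that its graph lies in an algebraic hypersurface of degree at most $\Delta$. Given an exact value oracle, an $\varepsilon$-minimizer can be found with a number of queries polynomial in $n$, $\log(1/\varepsilon)$ and $\log\Delta$, using $O((n\log(1/\varepsilon))^{1+\delta}+\log\Delta)$ bits.*

*Proof.* Minimize $t$ over $\{(x,t)\colon|x|\leqslant1,\ f(x)\leqslant t\leqslant3\}$. This body contains the unit ball about $(0,2)$, and its boundary has degree at most $\Delta+3$. ∎

Next, consider the form of linear program treated by Sherali, Choi and Sen (1997):

$$\text{Minimize }\Big\{\sum_ic_i\lambda_i\colon\ \sum_i\lambda_ig_i=0,\ \sum_i\lambda_i=1,\ \lambda\geqslant0\Big\}. \tag{6.1}$$

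Suppose that it has $P$ columns $(c_i,g_i)\in[-1,1]^{1+n}$, with arbitrary real entries. They are available only through exact pricing, that is, through the value $\min_i(c_i-u^Tg_i)$ at a given $u$.

COROLLARY 2. *A dual feasible solution of (6.1), with value $z$, can be found in time polynomial in $n$, $\log(1/\varepsilon)$ and $\log P$, using $O((n\log(1/\varepsilon))^{1+\delta}+\log P)$ bits, such that one of the following holds.*

*(i) $z>1$, and (6.1) is infeasible.*

*(ii) There exist convex weights $\lambda$ with $\sum_ic_i\lambda_i\leqslant z+\varepsilon$ and $\|\sum_i\lambda_ig_i\|_1\leqslant3\varepsilon$.*

*Proof.* Maximize $z$ to accuracy $\varepsilon$ subject to

$$\|u\|_\infty\leqslant1/\varepsilon,\qquad-2\leqslant z\leqslant\min_i(c_i-u^Tg_i).$$

This polytope has at most $P+2n+1$ facets, and contains a ball of radius $1/(4\sqrt n)$ about $(0,-3/2)$. By duality, its optimal value is the minimum, over convex weights, of

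$$\sum_ic_i\lambda_i+\frac1\varepsilon\Big\|\sum_i\lambda_ig_i\Big\|_1.$$

If $z>1$, weak duality gives (i). Otherwise, the minimizing weights satisfy (ii). ∎

Corollary 1 does not settle the question of Woodworth and Srebro (2019) as they posed it. They ask for a deterministic method, for all Lipschitz convex functions, with storage linear up to logarithmic factors. Our method rereads its random bits, loses a factor $(nL)^\delta$, and needs a degree bound. That bound is used only in the moderate curvature case of Lemma 5, and we do not know whether it can be removed. The exponent of the running time is large, and we have made no computational tests.

## REFERENCES

Alberti, G., and L. Ambrosio (1999). A geometrical approach to monotone functions in $\mathbb R^n$. *Mathematische Zeitschrift*, **230**, 259–316.

Applegate, D., and R. Kannan (1991). Sampling and integration of near log-concave functions. *Proc. 23rd ACM Symposium on Theory of Computing*, 156–163.

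Bertsimas, D., and S. Vempala (2004). Solving convex programs by random walks. *Journal of the ACM*, **51**, 540–556.

Blanchard, M. (2024). Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.

Blanchard, M., J. Zhang and P. Jaillet (2023). Memory-constrained algorithms for convex optimization. *Advances in Neural Information Processing Systems*, **36**.

Chen, X., and B. Peng (2023). Memory-query tradeoffs for randomized convex optimization. *Proc. 64th IEEE Symposium on Foundations of Computer Science*.

Clarkson, K.L., and D.P. Woodruff (2013). Low rank approximation and regression in input sparsity time. *Proc. 45th ACM Symposium on Theory of Computing*, 81–90.

Frieze, A., R. Kannan and N. Polson (1994). Sampling from log-concave distributions. *Annals of Applied Probability*, **4**, 812–837.

Grötschel, M., L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

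Huber, B., and B. Sturmfels (1995). A polyhedral method for solving sparse polynomial systems. *Mathematics of Computation*, **64**, 1541–1555.

Kannan, R., L. Lovász and M. Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete and Computational Geometry*, **13**, 541–559.

Lee, Y.T., A. Sidford and S.S. Vempala (2018). Efficient convex optimization with membership oracles. *Proc. 31st Conference on Learning Theory*.

Liu, Y., H.-A. Nguyen and J. Yang (2025). Numerical linear algebra in linear space. arXiv:2507.02433.

Marsden, A., V. Sharan, A. Sidford and G. Valiant (2022). Efficient convex optimization requires superlinear memory. *Proc. 35th Conference on Learning Theory*.

Menart, M., A. Nikolov and O. Shamir (2026). Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.

Sherali, H.D., G. Choi and S. Sen (1997). An exterior-point polytope sliding and deformation algorithm for linear programming problems. *Informatica*, **8**(4), 559–582.

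Woodworth, B., and N. Srebro (2019). Open problem: the oracle complexity of convex optimization with limited memory. *Proc. 32nd Conference on Learning Theory*. arXiv:1907.00762.

Yu, J., and M. Blanchard (2026). Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.
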